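\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
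\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}

\begin{document}
\title{Quantum channel tomography: sharp thresholds\\ on both sides of the Heisenberg-to-classical transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At exactly how many queries does an unknown quantum channel become learnable? For input dimension $d_1$, output dimension $d_2$, Kraus rank at most $r$ and error $\eps$, recent work has answered this up to constant factors, in terms of the dilation rate $\tau=rd_2/d_1$. We determine the constants when $\eps\to0$ and $r=o(d_1d_2)$. Up to a factor $1+o(1)$, the query complexity is as follows.
\begin{itemize}
\item For $\tau=1$, it is $\pi d_1^2/\eps$ in diamond norm and $\frac{6\pi}{5\sqrt5}d_1^2/\eps$ in Choi trace norm.
\item For $\tau\ge1+\Omega(1)$, it is $4(1+\sqrt{\tau-1})^2d_1^2/\eps^2$ in diamond norm and $4(\tau-1)d_1^2/\eps^2$ in Choi trace norm.
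\end{itemize}
Each value is a sharp threshold. Just above it, parallel queries succeed with probability tending to one. Just below it, every adaptive strategy has worst-case success probability tending to zero. We also obtain exact constants near the boundary. They reveal a second transition, at $\tau-1\asymp d_2^{-2}$, across which the diamond norm complexity grows from $d_1^2/\eps^2$ to $4d_1^2/\eps^2$.
\end{abstract}

\tableofcontents

\section{Introduction}

In quantum channel tomography, a learner uses an unknown channel $\cE$ as a black box and must write down a channel within distance $\eps$ of it. Suppose $\cE$ has input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$. Chen, Girardi, Oufkir, Yu and Zhang~\cite{CGO} showed that the cost is governed by the dilation rate $\tau=rd_2/d_1\ge1$. Its order of magnitude is now known in every regime.
\begin{itemize}
\item \emph{Away from the boundary} ($\tau\ge1+\Omega(1)$), it is $\Theta(rd_1d_2/\eps^2)$ in both the diamond norm and the Choi trace norm~\cite{CGO,MB}.
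\item \emph{At the boundary} ($\tau=1$), it is $\Theta(d_1^2/\eps)$. The lower bound and the Choi upper bound are in~\cite{CGO}. The diamond upper bound is due to He, Li and Yang~\cite{HLY}.
\item \emph{Near the boundary}, Chen and Oufkir~\cite{CO} proved that it is $\Theta(d_1^2/\eps^2)$ in diamond norm and $\Theta(d_1^2/\eps+\min\{\tau-1,(\tau-1)^2d_2^2\}\,d_1^2/\eps^2)$ in Choi trace norm.
\end{itemize}
The hidden constants are far apart. At the boundary, for example, \cite{HLY} uses about $8\pi d_1^2/\eps$ queries, while the constant in the lower bound of~\cite{CGO} is below $10^{-25}$. Such bounds cannot tell whether adaptivity saves a large factor, or how much more a worst-case guarantee costs than an average-case one.

\begin{question}\label{q}
Does channel tomography have a sharp query threshold, and where is it?
\end{question}

\subsection{Our results}

Fix any failure probability $\delta\in(0,1)$. Let $Q_\diamond$ and $Q_\rC$ be the optimal numbers of queries for error $\eps$ in diamond norm and in Choi trace norm. Queries may be adaptive and coherent. As in the estimation tasks of~\cite{CGO}, the estimate is a channel of Kraus rank at most $r$. We consider arbitrary sequences of parameters with
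\begin{equation}\label{eq:regime}
\eps\to0\qquad\text{and}\qquad\frac{r}{d_1d_2}=\frac{\tau}{d_2^2}\to0 .
\end{equation}
The two limits may be approached at unrelated speeds. For bounded $\tau$, the second one says only that $d_2\to\infty$. We write $a\sim b$ for $a/b\to1$.

\subsubsection{Boundary and away-from-boundary: exact constants}

\begin{theorem}[From Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main}
Assume \eqref{eq:regime}.
\begin{itemize}
\item If $\tau=1$, then
\[Q_\diamond\sim\frac{\pi d_1^2}{\eps},\qquad Q_\rC\sim\frac{6\pi}{5\sqrt5}\cdot\frac{d_1^2}{\eps}.\]
\item If $\tau\ge1+c$ for a constant $c>0$, then
\[Q_\diamond\sim\frac{4(1+\sqrt{\tau-1})^2d_1^2}{\eps^2},\qquad Q_\rC\sim\frac{4(\tau-1)d_1^2}{\eps^2}.\]
\end{itemize}
\end{theorem}

These values do not depend on $\delta$, so the optimal success probability jumps from $o(1)$ to $1-o(1)$ at the threshold. The upper bounds use parallel queries, and the lower bounds hold even under indefinite causal order. Hence adaptivity does not save any constant fraction of the queries.

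For equal input and output dimensions, the second item reads as follows.

\begin{corollary}
If $d_1=d_2=d$, $2\le r=o(d^2)$ and $\eps\to0$, then $Q_\diamond\sim4(1+\sqrt{r-1})^2d^2/\eps^2$ and $Q_\rC\sim4(r-1)d^2/\eps^2$.
\end{corollary}

For example, with two Kraus operators the worst-case guarantee costs four times as much as the average-case one. The ratio tends to one as $r$ grows.

\subsubsection{Near-boundary: a second transition}

\begin{theorem}[From Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:near}
Assume \eqref{eq:regime}, $\tau>1$ and $\tau\to1$.
\begin{itemize}
\item If $(\tau-1)d_2^2\to0$, then $Q_\diamond\sim d_1^2/\eps^2$. If $(\tau-1)d_2^2\to\infty$, then $Q_\diamond\sim4d_1^2/\eps^2$.
\item Let $\beta=\min\{\tau-1,(\tau-1)^2d_2^2\}$. If $\eps=o(\beta)$, then $Q_\rC\sim4\beta d_1^2/\eps^2$.
\end{itemize}
\end{theorem}

The condition $\eps=o(\beta)$ says that the $1/\eps^2$ term dominates in the bound of~\cite{CO}. Table~\ref{tab} collects both theorems and names the five cases used in the proofs.

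\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|l|l|}
\hline
Case&Norm&Condition&Threshold $n_*$\\\hline
(B1)&diamond&$k=0$&$\pi d^2/\eps$\\
(B2)&Choi&$k=0$&$\frac{6\pi}{5\sqrt5}\,d^2/\eps$\\\hline
(N1)&diamond&$k\ge1$, $kd_2^2/d\to\infty$&$4d(\sqrt d+\sqrt k)^2/\eps^2$\\
(N2)&diamond&$k\ge1$, $kd_2^2/d\to0$&$d^2/\eps^2$\\
(N3)&Choi&$k\ge1$, $\eps=o(k\chi/d^2)$&$4k\chi/\eps^2$\\\hline
\end{tabular}
\caption{Thresholds under \eqref{eq:regime}. Here $d=d_1$, $k=rd_2-d_1$ and $\chi=\min\{d,kd_2^2\}$. The regime $\tau\ge1+c$ falls under (N1) and (N3).}\label{tab}
\end{table}

\subsection{Overview of techniques}

\paragraph{Upper bounds.}
By the dilation theorem of~\cite{CGO}, it suffices to learn a Stinespring isometry with parallel queries. We design the error distribution directly. For $\tau>1$, a determinant in Cayley coordinates makes the error inside the range of the isometry negligible, and the error orthogonal to the range asymptotically Gaussian. The constants then come from norms of a Gaussian matrix. For $\tau=1$, a Slater determinant of wave packets gives the eigenphases of the error a prescribed density $\rho$, at a cost of about $\pi d^2\int\rho^2$ queries. The best density is uniform for the diamond norm and parabolic for the Choi trace norm.

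\paragraph{Lower bounds.}
The packing arguments of~\cite{CGO,CO} lose constant factors, so we study posterior distributions instead. The only property of the learner that we use is that its outcome probabilities are sums of squared moduli of degree-$n$ polynomials in the dilation.

For $\tau>1$, we show that the posterior of the range of the dilation is an exact mixture of Gaussian densities multiplied by squared moduli of entire functions. A correlation inequality of Barthe and Cordero-Erausquin~\cite{BC} implies that such a factor cannot reduce the typical error in a complex norm. We then find complex norms that lie below the two channel norms and nearly equal them on Gaussian errors.

For $\tau=1$, the posterior is the squared modulus of a band-limited function on Hermitian matrices. The Poisson inequality bounds its mass on unitarily invariant sets. When $r>1$, the set of channels near a given estimate is not invariant. We cover it by $e^{o(d^2)}$ operator norm balls or ellipsoids, and use a log-concavity argument to compare each ellipsoid with a round one.

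\subsection{Related work}

\paragraph{Channel tomography.}
The reduction to isometries is from~\cite{CGO}. Several other ideas we use appear in~\cite{CO}: splitting the error into parts inside and outside the range, the rank bound in Lemma~\ref{lem:rank}, averaging over the basis of the range, and detecting a displaced range by interference with a reference input. Schmidhuber and Harrow~\cite{SH} obtain the optimal dependence on the failure probability in diamond norm, up to constants, together with efficient circuits. They also work with polynomials in Fock space and with ``determinant windows'', and we borrow the word \emph{window}.

\paragraph{Unitary and isometry tomography.}
The order $d^2/\eps$ for unitaries goes back to~\cite{YRC,HKOT}. Our measurement is the covariant one of~\cite{CDS}, which Yoshida, Miyazaki and Murao~\cite{YMM} extended to isometries. They showed that in fixed dimensions the optimal average infidelity for isometries is asymptotic to $d_1(d_2-d_1)/n$. This agrees with case (N3) at $r=1$. Slater determinant probes were used for unitary tomography in~\cite{HLY}.

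\paragraph{Analytic tools.}
Lemma~\ref{lem:anderson} is an Anderson-type inequality derived from~\cite{BC}. Lemma~\ref{lem:concave} follows the method of the Gaussian B-theorem~\cite{CFM}. It is a simpler, discrete-time relative of the convexity theorem of Faifman and Polterovich for Dirichlet eigenvalues~\cite{FP}, and the idea of applying that method to paths confined to a convex body is theirs. Lemma~\ref{lem:commutant} is one half of Christensen's distance formula~\cite{Chr}. Cayley coordinates and the associated determinant densities are classical~\cite{Hua}.

\subsection{Discussion}

We answer Question~\ref{q} under \eqref{eq:regime} for both norms and both regimes of the main theorem of~\cite{CGO}. We do not determine the constants for fixed $\eps$, or for $r\asymp d_1d_2$, which includes bounded $d_2$. Two near-boundary ranges also remain open: $(\tau-1)d_2^2\asymp1$ in diamond norm, and $0<\beta=O(\eps)$ in Choi trace norm. The rank restriction on the estimate is used only in the lower bound for (B1). The other four lower bounds allow the learner to output any channel.

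\subsection{Organization}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:upper} derives the upper bounds. Section~\ref{sec:hard} limits how concentrated a posterior can be. Section~\ref{sec:geo} relates those limits to the two channel norms, and Section~\ref{sec:lower} concludes the lower bounds. Section~\ref{sec:def} contains deferred lemmas and the quoted facts. Section~\ref{sec:iso} constructs the isometry estimators.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
Put $d=d_1$, $D=rd_2$, $k=D-d$ and $\chi=\min\{d,kd_2^2\}$. We assume \eqref{eq:regime} throughout, so $d_2,D\to\infty$. In cases (N1)--(N3),
\begin{equation}\label{eq:small}
dD/n_*=o(\eps).
\end{equation}
For (N3), use $\chi=d$ and $D\le2k$ when $k\ge d$, and $D\le2d$ otherwise.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\kett K$ is the vectorization of $K$. The standard complex Gaussian measure $\gamma$ has density proportional to $e^{-|z|^2}$. The letter $Y$ denotes a $k\times d$ matrix with law $\gamma$. For a partition $\lambda$ with at most $d$ rows, $\mathcal Q^d_\lambda$ is the corresponding irreducible representation of $\mathbb U_d$. A $D\times d$ matrix $M$ induces a map $q_\lambda(M):\mathcal Q^d_\lambda\to\mathcal Q^D_\lambda$, and Schur--Weyl duality gives $M^{\otimes j}\cong\bigoplus_{\lambda\vdash j}I\otimes q_\lambda(M)$.

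\subsection{Quantum channels}

Let $\rB=\C^{d_2}$ and $\rE=\C^r$. Operators on one tensor factor are extended by the identity. The channels of Kraus rank at most $r$ are the maps $\cE_V(\rho)=\tr_\rE(V\rho V^\dag)$, where $V:\C^d\to\rB\otimes\rE$ is an isometry. For a Hermiticity-preserving map $\Phi$ with unnormalized Choi operator $C_\Phi$, the Choi trace norm is $\|\Phi\|_\rC=\|C_\Phi\|_1/d$. The diamond norm $\|\Phi\|_\diamond\ge\|\Phi\|_\rC$ is the completely bounded trace norm. It is attained on a pure input state~\cite{Wat}.

For $K:\C^s\to\rB\otimes\rE$, let $\cR(K)$ be the $d_2s\times r$ matrix with entries $\cR(K)_{(b,i),e}=\langle b,e|K|i\rangle$. The map $\cR$ preserves Frobenius inner products, and
\begin{equation}\label{eq:reshape}
\tr_\rE\kett K\bbra{K'}=\cR(K)\cR(K')^\dag,\qquad\cR(K)^\dag\cR(K)=(\tr_\rB KK^\dag)^{\mathrm T}.
\end{equation}
For a Hermitian $M$ and a projector $\Pi$, the off-diagonal part of $M$ is $\frac12(M-(2\Pi-I)M(2\Pi-I))$. Therefore
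\begin{equation}\label{eq:offdiag}
\|M\|_1\ge2\|(I-\Pi)M\Pi\|_1 .
\end{equation}

Complete an isometry $W$ to a unitary $(W\ W_\perp)$. For $X\in\C^{k\times d}$, define
\[L_W(X):\rho\mapsto\tr_\rE\big(W_\perp X\rho W^\dag+W\rho X^\dag W_\perp^\dag\big).\]
The map $\rho\mapsto\tr_\rE(K\rho K'^\dag)$ has diamond norm at most $\|K\|\|K'\|$. So if $\|X\|^2=o(\eps)$ and $\|e^{\ii\theta}V-W-W_\perp X\|=o(\eps)$ for some real $\theta$, then
\begin{equation}\label{eq:lin}
\|\cE_V-\cE_W-L_W(X)\|_\diamond=o(\eps).
\end{equation}

\begin{lemma}[cf.~\cite{CO}]\label{lem:rank}
There is a projector $P_W$ on $\C^d$ of rank at most $\chi$ such that, for all $X$ and $A$,
\[\big\|(L_W(X)\otimes\mathrm{id})(\kett A\bbra A)\big\|_1\le2\|XA\|_F\|P_WA\|_F.\]
In particular, $\|L_W(X)\|_\diamond\le2\|X\|$ and $\|L_W(X)\|_\rC\le2\sqrt\chi\,\|X\|_F/d$.
\end{lemma}
\begin{proof}
The support projector $\Pi_0$ of $\tr_\rB W_\perp W_\perp^\dag$ has rank at most $kd_2$. In $\tr_\rE\kett{W_\perp XA}\bbra{WA}$ we may replace $W$ by $\Pi_0W$. Let $P_W$ project onto the orthogonal complement of $\ker(\Pi_0W)$.
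\end{proof}

\subsection{Quantum channel testers}

An $n$-query tester is a family of positive semidefinite operators $T_y$ such that the numbers $\tr(T_y^{\mathrm T}C_\cE^{\otimes n})$ sum to one for every channel $\cE$. These numbers are the outcome probabilities. This definition includes parallel, sequential and indefinite-order strategies. We may take the outcome set to be finite, since rounding estimates to an $o(\eps)$-net does not affect our asymptotic statements. Diagonalizing $T_y^{\mathrm T}\otimes I_{\rE^{\otimes n}}$ gives
\begin{equation}\label{eq:poly}
\Pr[y\mid\cE_V]=\sum_i|p_{y,i}(V)|^2,
\end{equation}
where each $p_{y,i}$ is a homogeneous polynomial of degree $n$ in the entries of $V$, with no conjugates.

\begin{theorem}[{\cite[Theorem 3.3]{CGO}}]\label{thm:dilation}
Suppose each channel $\cE$ of Kraus rank at most $r$ is assigned a set of correct answers. Suppose a parallel tester, given $n$ queries to any isometry $V:\C^d\to\rB\otimes\rE$, returns an answer correct for $\cE_V$ with probability at least $1-\delta$. Then some parallel tester has the same guarantee with $n$ queries to $\cE_V$.
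\end{theorem}

\section{Query upper bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Fix $\eta>0$. In each case of Table~\ref{tab}, a parallel tester with at most $(1+\eta)n_*$ queries achieves error at most $\eps$ with probability $1-o(1)$, uniformly over the unknown channel.
\end{theorem}

Write a $D\times d$ isometry as $V=\binom ZB$, where $Z$ is $d\times d$.

\begin{definition}
A \emph{window of degree at most $n$} is a probability density on isometries, relative to Haar measure, of the form $\sum_{j\le n}|f_j(Z)|^2$. Here $f_j$ is a homogeneous symmetric polynomial of degree $j$ in the eigenvalues of $Z$.
\end{definition}

The next three lemmas are proved in Section~\ref{sec:iso}.

\begin{lemma}\label{lem:window}
For every window of degree at most $n$, there is a parallel $n$-query tester that, given an isometry $W$, outputs an isometry $\widehat V$ such that $(W\ W_\perp)^\dag\widehat V$ has that density.
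\end{lemma}

\begin{lemma}\label{lem:gausswindow}
Suppose $k\ge1$ and $dD/n=o(\eps)$. There is a window of degree at most $(1+o(1))n$ with the following properties. The law of $X=BZ^{-1}$ is invariant under right multiplication by unitaries. With probability $1-o(1)$, we have $\|e^{\ii\theta}V-\binom IX\|=o(\eps)$ for some $\theta$, and
\[\|X\|\le(1+o(1))(\sqrt k+\sqrt d)\sqrt{d/n},\qquad\|X\|_F\le(1+o(1))\,d\sqrt{k/n}.\]
In particular, $\|X\|^2=o(\eps)$ on this event.
\end{lemma}

\begin{lemma}\label{lem:slater}
Suppose $k=0$ and $\alpha\to0$. Fix $\eta>0$ and a continuous probability density $\rho$ on $[-1,1]$. There is a window of degree at most $(\pi\int\rho^2+\eta)d^2/\alpha$ such that, with probability $1-o(1)$, some $\theta$ satisfies
\[\|e^{\ii\theta}V-I\|\le(1+\eta)\alpha,\qquad\|e^{\ii\theta}V-I\|_F^2\le d\alpha^2\Big(\int x^2\rho+\eta\Big).\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
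By Theorem~\ref{thm:dilation}, we may query a dilation $W$. We use Lemma~\ref{lem:window} and output $\cE_{\widehat V}$.

At the boundary, we use $\|\cE_V-\cE_W\|_\diamond\le2\|V-W\|$ and $\|\cE_V-\cE_W\|_\rC\le2\|V-W\|_F/\sqrt d$. For (B1), apply Lemma~\ref{lem:slater} with $\rho=\frac12$ and $\alpha$ a fixed factor below $\eps/2$. For (B2), take $\rho=\frac34(1-x^2)$, so that $\int\rho^2=\frac35$ and $\int x^2\rho=\frac15$, and take $\alpha$ a fixed factor below $\sqrt5\eps/2$. The degree is at most $(1+\eta)n_*$ if this factor is close enough to one and the slack in the lemma is small enough.

In the other cases, apply Lemma~\ref{lem:gausswindow} with $n=(1+\eta/2)n_*$, which \eqref{eq:small} permits. By \eqref{eq:lin}, it suffices to show that $L_W(X)$ has norm at most $(1+o(1))\eps\sqrt{n_*/n}$. For (N1) and (N3), this is immediate from Lemma~\ref{lem:rank}.

For (N2), let $P$ project onto $(\ker X)^\perp$. If $\|A\|_F=1$, then
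\[2\|XA\|_F\|P_WA\|_F\le\|X\|\big(\|PA\|_F^2+\|P_WA\|_F^2\big)\le\|X\|\big(1+\|PP_W\|\big).\]
By invariance, $P$ has the law of $Y^\dag(YY^\dag)^{-1}Y$, for which $\|PP_W\|\le\|YP_W\|\,\|(YY^\dag)^{-1/2}\|$. Since $k,\chi=o(d)$, this tends to zero in probability by Fact~\ref{fact:rmt}. Hence $\|L_W(X)\|_\diamond\le(1+o(1))d/\sqrt n$.
\end{proof}

\section{Hardness of local estimation}\label{sec:hard}

\subsection{Heisenberg-scaling hardness}

\subsubsection{Definition}

Let $k=0$ and identify $\C^d$ with $\rB\otimes\rE$. Let $\HH$ be the Euclidean space of Hermitian $d\times d$ matrices, and let $\mathcal S_n=\{T\in\HH:T\succeq0,\ \tr T\le n\}$. A function $\psi\in L^2(\HH)$ has \emph{spectrum in} $\mathcal S_n$ if $\psi(H)=\int_{\mathcal S_n}e^{\ii\tr TH}\widehat\psi(T)\,\dd T$. For $K\subseteq\HH$, define
\[\Lambda_c(K)=\sup\Big\{\int_K|\psi|^2\ :\ \|\psi\|_2=1,\ \psi\text{ has spectrum in }\mathcal S_{cd^2}\Big\}.\]
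This set function is monotone, subadditive and translation invariant. For either channel norm, a radius $R$ and a channel $\cF$, put
\[K_\cF=\{H\in\HH:\ \|H\|\le R,\ \ \cE_{\exp(\ii\eps H)}\text{ is within }\eps\text{ of }\cF\}.\]

\subsubsection{Hardness of the estimation problem}

\begin{lemma}\label{lem:reduce}
Fix $c,\eta>0$ and let $R=20/\eta$. A tester with $n\le cd^2/\eps$ queries has worst-case success probability at most $o(1)+\sup_\cF\Lambda_{c+\eta}(K_\cF)$, where $\cF$ ranges over its estimates.
\end{lemma}
\begin{proof}
Let $\nu=20d$. The Wishart integral gives
\[\phi_0(H):=\det(I-\ii H/R)^{-\nu}\ \propto\ \int_{T\succeq0}e^{\ii\tr TH}(\det T)^{\nu-d}e^{-R\tr T}\,\dd T.\]
Under the density proportional to $|\phi_0|^2$, Lemma~\ref{lem:cauchy} gives $\|H\|\le R$ with probability $1-o(1)$. Under the density proportional to $|\widehat\phi_0|^2$, the variable $2R\tr T$ has a Gamma law of shape $d(2\nu-d)$. So $\tr T\le\nu d/R=\eta d^2$ with probability $1-o(1)$. Truncate $\widehat\phi_0$ to $\mathcal S_{\eta d^2}$ and normalize. By Plancherel, the resulting function $\phi$ satisfies $\int_{\|H\|>R}|\phi|^2=o(1)$.

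Draw $H$ with density $|\phi|^2$, and give the tester the channel $\cE_{\exp(\ii\eps H)}$. With \eqref{eq:poly}, set $\psi_{y,i}(H)=p_{y,i}(e^{\ii\eps H})\phi(H)$. Then $\sum_{y,i}\|\psi_{y,i}\|_2^2=1$. For $H,H'\in\HH$, we have $\|e^{\ii\eps(H+\ii H')}\|\le e^{\eps t}$, where $t=\max\{0,\lambda_{\max}(-H')\}$. Hence $|\psi_{y,i}(H+\ii H')|\le\mathrm{const}\cdot e^{(c+\eta)d^2t}$. The exponent is the support function of $\mathcal S_{(c+\eta)d^2}$ at $-H'$, so by Paley--Wiener, $\psi_{y,i}$ has spectrum in that set. If $\cF_y$ is the estimate on outcome $y$, the average success probability is at most $o(1)+\sum_{y,i}\int_{K_{\cF_y}}|\psi_{y,i}|^2$. This gives the claim.
\end{proof}

\begin{theorem}\label{thm:band}
Fix $c,\sigma>0$.
\begin{enumerate}
\item[(a)] If $c<\frac{\pi}{2\sigma}$, then $\Lambda_c(\{H:\|H\|\le\sigma\})\le e^{-\Omega(d^2)}$.
\item[(b)] If $c<\frac{3\pi}{5\sqrt5\,\sigma}$, then $\Lambda_c(\{H:\tr(\omega^{-1}H^2)\le\sigma d\})\le e^{-\Omega(d^2)}$, uniformly over all $\omega\succ0$ with $\tr\omega\le\sigma d$.
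\end{enumerate}
\end{theorem}

We first treat unitarily invariant sets.

\begin{lemma}\label{lem:poisson}
Fix a continuous, compactly supported, nonzero real function $g$, and constants $b,\sigma>0$ and $0<c<\pi b^2/\|g\|_2^2$. Then $K=\{H:\tr H^2\le\sigma^2d,\ \tr g(H)\ge bd\}$ satisfies $\Lambda_c(K)\le e^{-\Omega(d^2)}$.
\end{lemma}
\begin{proof}
Let $n=cd^2$, and let $\psi$ have spectrum in $\mathcal S_n$. For a unitary $U$ and $h\in\mathbb R^d$, put
\[F(h)=\psi(U\operatorname{diag}(h)U^\dag),\qquad\Psi(h)=F(h)\prod_{i<j}(h_i-h_j).\]
By Weyl's integration formula, $\Psi\in L^2$ for almost every $U$. It suffices to bound, for each such $U$, the fraction of $\|\Psi\|_2^2$ carried by $\{h:\operatorname{diag}(h)\in K\}$.

The function $F$ is the Fourier transform of a finite measure on the simplex $\{\ell\ge0:\sum_j\ell_j\le n\}$. Multiplication by a polynomial does not enlarge the spectrum, so Cauchy--Schwarz gives $\|\Psi\|_\infty^2\le n^d\|\Psi\|_2^2$.

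The function $e^{\ii nz_0}F(z_1-z_0,\dots,z_d-z_0)$ is bounded and holomorphic on a product of $d+1$ upper half-planes. For $y>0$, its value at $(\ii y,h_1+\ii y,\dots,h_d+\ii y)$ is $e^{-ny}F(h)$. Let $\xi_0,\dots,\xi_d$ be independent standard Cauchy variables. The Poisson inequality, applied in each variable, gives
\[\log|F(h)|\le ny+\Ex\log\big|F\big((h_j+y\xi_j-y\xi_0)_j\big)\big|\le ny+\log\|\Psi\|_\infty-\sum_{i<j}\log|h_i-h_j+2\ii y|.\]
Here we used $\Ex\log|x+y(\xi_i-\xi_j)|=\log|x+2\ii y|$. Consequently
\begin{equation}\label{eq:pointwise}
|\Psi(h)|^2\le n^d\|\Psi\|_2^2\,e^{2ny-J(h)},\qquad J(h)=\sum_{i<j}\log\Big(1+\frac{4y^2}{(h_i-h_j)^2}\Big).
\end{equation}

Let $\mathsf k_u(x)=\frac{u}{\pi(u^2+x^2)}$, and let $m_h$ be the empirical distribution of the $h_j$. Since $\mathsf k_u=\mathsf k_{u/2}*\mathsf k_{u/2}$,
\[J(h)=\pi\int_0^{2y}\sum_{i\ne j}\mathsf k_u(h_i-h_j)\,\dd u\ \ge\ \pi d^2\int_{2y/d}^{2y}\|\mathsf k_{u/2}*m_h\|_2^2\,\dd u-d\log d.\]
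If $\operatorname{diag}(h)\in K$, pairing with $g$ gives $\|\mathsf k_{u/2}*m_h\|_2\ge(b-\|\mathsf k_{u/2}*g-g\|_\infty)/\|g\|_2$. So for a small enough constant $y$, there is a constant $c'>c$ with $J(h)\ge2yc'd^2-O(d\log d)$ for all such $h$. These $h$ occupy volume at most $(2\sigma\sqrt d)^d$. Integrating \eqref{eq:pointwise} bounds the fraction by $\exp(-2y(c'-c)d^2+O(d\log d))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
For (a), apply Lemma~\ref{lem:poisson} with $b=1$ and a function $g$ that equals one on $[-\sigma,\sigma]$ and has $\|g\|_2^2$ close to $2\sigma$.

For (b), choose $\sigma_1>\sigma$ with $c<3\pi/(5\sqrt5\sigma_1)$. Let $g(x)=\max\{0,1-x^2/(5\sigma_1^2)\}$, so that $\|g\|_2^2=\frac{16}{15}\sqrt5\sigma_1$. If $\tr H^2\le\sigma_1^2d$, then $\tr g(H)\ge\frac45d$. Lemma~\ref{lem:poisson} therefore gives a constant $a>0$ with
\begin{equation}\label{eq:round}
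\Lambda_c(\{H:\tr H^2\le\sigma_1^2d\})\le e^{-ad^2}.
\end{equation}

For a positive definite operator $\bA$ on $\HH$, let $\Theta(\bA)=\sup_\psi\int e^{-\langle H,\bA^{-1}H\rangle/2}|\psi|^2$, over the same $\psi$ as in $\Lambda_c$. This is increasing in $\bA$, and $\log\Theta$ is concave by Lemma~\ref{lem:concave}. Put $t=2a\sigma d/\sigma_1^2$ and $\bA_\omega H=(\omega H+H\omega)/(2t)$. The value $\Theta(\bA_\omega)$ is unchanged when $\omega$ is conjugated by a unitary. Averaging over conjugations and then using \eqref{eq:round} gives
\[\Theta(\bA_\omega)\le\Theta(\bA_{(\tr\omega/d)I})\le\Theta(\bA_{\sigma I})\le e^{-ad^2}+e^{-t\sigma_1^2d/(2\sigma)}=2e^{-ad^2}.\]
In an eigenbasis of $\omega$,
\[\langle H,\bA_\omega^{-1}H\rangle=t\sum_{i,j}\frac{2|H_{ij}|^2}{\omega_i+\omega_j}\le t\tr(\omega^{-1}H^2).\]
So the ellipsoid in (b) has $\Lambda_c\le e^{t\sigma d/2}\,\Theta(\bA_\omega)\le2\exp(-a(1-\sigma^2/\sigma_1^2)d^2)$.
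\end{proof}

\subsection{Classical-scaling hardness}

\subsubsection{Definition}

Now let $k\ge1$. The map $X\mapsto L_W(X)$ is only real-linear. The next definition extracts a complex-linear part from it.

\begin{definition}\label{def:witness}
Fix one of the two channel norms. A \emph{witness of strength $\mu$} consists of a unitary $(W\ W_\perp)$ and a real-linear contraction $\sM$ from the Hermiticity-preserving maps to a complex normed space. We require that $\sL=\sM\circ L_W$ is complex-linear and that, uniformly in $X$ and in $\Gamma\succeq0$,
\[\|\sL X\|\le o(\mu)\|X\|_F,\qquad\Ex\|\sL(Y\Gamma)\|\ge\mu\Big(\frac{\tr\Gamma}{d}-o(1)\|\Gamma\|\Big).\]
\end{definition}

A \emph{Husimi law of precision} $T\succ0$ is a probability density on $\C^{k\times d}$ of the form $|F(X)|^2e^{-\tr(XTX^\dag)}$, with $F$ entire. For a $D\times d$ matrix $M$, let $X(M)=W_\perp^\dag M(W^\dag M)^{-1}$. This is defined almost everywhere and depends only on the range of $M$.

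\subsubsection{Hardness of the estimation problem}

\begin{theorem}\label{thm:classical}
Suppose there is a witness of strength $\mu$, and that $n_*=d\mu^2/\eps^2$ satisfies \eqref{eq:small}. Fix $\eta\in(0,1)$. Every tester with at most $(1-\eta)n_*$ queries has worst-case success probability $o(1)$.
\end{theorem}

The proof rests on an exact description of posteriors.

\begin{lemma}\label{lem:lift}
Let the isometry $V$ have density $|p(V)|^2$ relative to Haar measure, where $p$ is a homogeneous polynomial of degree $j$. Let $t_0>0$. Then the law of $X(V)$ is a mixture of Husimi laws with precisions $T\succeq t_0I$, in which $\tr T-t_0d$ is stochastically dominated by a Gamma variable of shape $j+dD$.
\end{lemma}
\begin{proof}
Write $p(M)=\sum_{\lambda\vdash j}\tr(A_\lambda q_\lambda(M))$. For a $D\times d$ matrix $M$ with law $\gamma$, Schur's lemma gives $\Ex q_\lambda(M^\dag M)=b_\lambda I$ with $b_\lambda>0$. Define
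\[\widetilde p(M)=\sum_\lambda b_\lambda^{-1/2}\tr(A_\lambda q_\lambda(M)).\]
Under $\gamma$, we can write $M=VU|M|$ with independent factors, where $V$ is a Haar isometry and $U$ is a Haar unitary. For fixed $V$, Schur orthogonality gives
\[\Ex_{U,|M|}\big|\widetilde p(VU|M|)\big|^2=\sum_\lambda\frac{\Ex\|q_\lambda(|M|)A_\lambda q_\lambda(V)\|_F^2}{b_\lambda\dim\mathcal Q_\lambda^d}=\sum_\lambda\frac{\|A_\lambda q_\lambda(V)\|_F^2}{\dim\mathcal Q_\lambda^d}=\Ex_U|p(VU)|^2.\]
Thus $|\widetilde p|^2\dd\gamma$ is a probability measure, and under it $X(M)$ has the law that $X(V)$ has under $|p|^2$. By homogeneity, $\|M\|_F^2$ has a Gamma law of shape $j+dD$ under this measure.

Write $M=WG+W_\perp XG$ and condition on $G=W^\dag M$. The density of $X$ is then proportional to
\[|\widetilde p(WG+W_\perp XG)|^2\,e^{-\tr(XGG^\dag X^\dag)}.\]
This is a Husimi law of precision $GG^\dag$, and $\tr GG^\dag\le\|M\|_F^2$. Finally, condition also on $X'=X+t_0^{-1/2}Y$, with $Y$ independent. Up to normalization, this multiplies the density by $|e^{t_0\tr(X'^\dag X)}|^2e^{-t_0\|X\|_F^2}$, which adds $t_0I$ to the precision.
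\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Draw $V$ so that $(W\ W_\perp)^\dag V$ follows the window of Lemma~\ref{lem:gausswindow} with parameter $\eta n_*/4$. Give the tester $\cE_V$, and let $\cF$ be its estimate. By \eqref{eq:lin}, outside an event of probability $o(1)$, success implies
\begin{equation}\label{eq:event}
\|\sL X(V)-\Delta\|\le(1+\eta/16)\eps,\qquad\text{where }\Delta=\sM(\cF-\cE_W).
\end{equation}
It remains to bound the probability of \eqref{eq:event}.

Both the prior and the likelihood \eqref{eq:poly} are sums of squared moduli of homogeneous polynomials. Condition on the outcome and on one term of each sum. Then $\Delta$ is fixed, and $V$ has a density $|p|^2$ with $p$ homogeneous of degree at most $(1-3\eta/4+o(1))n_*$. Apply Lemma~\ref{lem:lift} with $t_0=\eta n_*/(4d)$. Since $dD=o(n_*)$, Chebyshev's inequality shows that all but an $o(1)$ fraction of the mixture has $\tr T\le(1-\eta/4)n_*$.

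For such a component, put $\Gamma=T^{-1/2}$. By Jensen's inequality and $T\succeq t_0I$,
\[\frac{\tr\Gamma}{d}\ge\sqrt{\frac{d}{\tr T}}\ge\Big(1+\frac\eta8\Big)\frac\eps\mu,\qquad\|\Gamma\|\le\frac{2\eps}{\sqrt\eta\,\mu}.\]
We have $X=z\Gamma$, where $z$ has law $|F|^2\dd\gamma$ for an entire $F$. The complex-linear map $z\mapsto\sL(z\Gamma)$ has operator norm $o(\eps)$, and $\Ex\|\sL(Y\Gamma)\|\ge(1+\eta/8-o(1))\eps$. By Lemma~\ref{lem:anderson}, the event \eqref{eq:event} has probability $o(1)$. All of these bounds are uniform in the conditioning.
\end{proof}

\section{Covers and witnesses for quantum channels}\label{sec:geo}

\subsection{Boundary instances: cases (B1) and (B2)}

\begin{theorem}\label{thm:cover}
Let $k=0$, and fix $R>0$ and $\sigma>\frac12$. For small enough $\eps$, the following hold.
\begin{enumerate}
\item[(a)] In diamond norm, for every $\cF$ of Kraus rank at most $r$, the set $K_\cF$ is covered by $e^{O(r^2)}$ translates of $\{H:\|H\|\le\sigma\}$.
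\item[(b)] In Choi trace norm, for every channel $\cF$, the set $K_\cF$ is covered by $e^{O(r^2)}$ translates of ellipsoids as in Theorem~\ref{thm:band}(b).
\end{enumerate}
The implied constants depend only on $R$ and $\sigma$.
\end{theorem}

\begin{lemma}[cf.~\cite{Chr}]\label{lem:commutant}
For unitaries $V,V'$ on $\rB\otimes\rE$, there is an operator $g$ on $\rE$ with $\|V-gV'\|\le\frac12\|\cE_V-\cE_{V'}\|_\diamond$.
\end{lemma}
\begin{proof}
We may assume $V'=I$. Let $t$ be the distance from $V$ to the operators on $\rE$, and assume $t>0$. By trace norm duality, there are unit vectors $\xi,\zeta\in\rB\otimes\rE\otimes\C^d$ with $\langle\xi|V|\zeta\rangle=t$ and $\langle\xi|g|\zeta\rangle=0$ for all $g$ on $\rE$. Let $x$ be the reflection that fixes the subspace $\{g\zeta\}_g$ and negates its orthogonal complement. It acts trivially on $\rE$, and $x\zeta=\zeta$, $x\xi=-\xi$. Hence $\|\cE_V-\cE_I\|_\diamond\ge\|V^\dag xV-x\|=\|xV-Vx\|\ge2t$.
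\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
(a) Write $\cF=\cE_{V'}$ and assume $K_\cF\neq\emptyset$. For $H\in K_\cF$, Lemma~\ref{lem:commutant} gives $g_H$ with $\|e^{\ii\eps H}-g_HV'\|\le\eps/2$. The singular values of $g_H$ are within $\eps/2$ of one, so $g_H$ is within $\eps/2$ of a unitary on $\rE$. Absorb this unitary, for one fixed $H$, into $V'$. Then $V'=I+\ii\eps H'$ with $\|H'\|=O(1)$. For every $H\in K_\cF$, it follows that $g_H=I+\ii\eps h$ with $\|h\|=O(1)$, and that
\[\|H-H'-h\|\le\tfrac12+O(\eps).\]
This remains true when $H'$ and $h$ are replaced by their Hermitian parts. Round $h$ to an operator norm net of small constant mesh. Such a net has $e^{O(r^2)}$ points.

(b) By \eqref{eq:reshape}, $\Pi=\cR(I)\cR(I)^\dag/d_2$ is a projector. It satisfies $\Pi\cR(H)=\cR(I_\rB\otimes h)$, where $h=\tr_\rB H/d_2$. Define a complex $d\times d$ matrix $\Delta$ by $(I-\Pi)C_\cF\Pi=\ii\eps\,\cR(\Delta)\cR(I)^\dag$. For $H\in K_\cF$, put
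\[A=H-I_\rB\otimes h-\Delta,\qquad\omega_H=(\tr_\rB AA^\dag/d_2)^{1/2}.\]
Expanding $e^{\ii\eps H}$ and using \eqref{eq:offdiag} gives
\[\eps\ge\frac{2\eps}{d}\|\cR(A)\cR(I)^\dag\|_1-O(\eps^2)=\frac{2\eps}{r}\tr\omega_H-O(\eps^2).\]
Fix a small $\kappa>0$. For small $\eps$, we get $\tr\omega_H\le(\frac12+\kappa)r$.

Round $\omega_H$ to the net of Lemma~\ref{lem:net} and add $\kappa I$. The result $\omega'$ satisfies $\omega'\succeq\omega_H$, $\omega'\succeq\kappa I$ and $\tr\omega'\le(\frac12+3\kappa)r$. Let $\omega=I_\rB\otimes\omega'$ and $\|M\|_\omega^2=\tr(\omega^{-1}MM^\dag)$. Then
\[\|A\|_\omega^2=d_2\tr(\omega'^{-1}\omega_H^2)\le d_2\tr\omega_H\le(\tfrac12+\kappa)d.\]
Next round $h$, which has norm at most $R$, to a point $h'$ of an operator norm $\kappa$-net. This changes $\|A\|_\omega$ by at most $\sqrt{\kappa d}$. For small $\kappa$, we obtain $\tr\omega\le\sigma d$ and $\|H-I_\rB\otimes h'-\Delta\|_\omega^2\le\sigma d$.

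Let $H_0$ be the orthogonal projection of $I_\rB\otimes h'+\Delta$ onto $\HH$, in the real inner product belonging to $\|\cdot\|_\omega$. Then $\tr(\omega^{-1}(H-H_0)^2)\le\sigma d$. There are $e^{O(r^2)}$ pairs $(\omega',h')$, and each determines $(\omega,H_0)$.
\end{proof}

\subsection{Diamond norm instance: case (N1)}

In this subsection and the next two, the bound $\|\sL X\|\le o(\mu)\|X\|_F$ follows from Lemma~\ref{lem:rank}. We verify the other conditions of Definition~\ref{def:witness}. Since $\tr\Gamma/d\le\|\Gamma\|$, a factor $1-o(1)$ in $\mu$ is harmless.

\begin{theorem}\label{thm:N1}
In case (N1), the diamond norm has a witness of strength $2(\sqrt k+\sqrt d)$.
\end{theorem}
\begin{proof}
Let $j=\min\{k,d\}$. Then $jd_2/r\to\infty$. For $j=d$ this is \eqref{eq:regime}, and for $j=k$ it follows from $r\le2d/d_2$ and the condition in (N1). Put $s=\lceil\sqrt{jr/d_2}\rceil$. Eventually $s\le j$, and we have $s-1=o(j)$ and $\zeta:=r/(sd_2)\to0$.

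For an isometry $S:\C^s\to\C^d$, let $M_S=\cR(WS)/\sqrt s$, and let $\Pi_S$ project onto its column space. Define
\[\sM(\Phi)=\Big(2(I-\Pi_S)\,(\Phi\otimes\mathrm{id})(\kett S\bbra S/s)\,\Pi_S\Big)_S,\]
normed by the supremum over $S$ of the trace norm. This is a contraction by \eqref{eq:offdiag}. The $S$-component of $\sL X$ is $2(I-\Pi_S)M_XM_S^\dag$, where $M_X=\cR(W_\perp XS)/\sqrt s$. It is complex-linear in $X$.

Let $\Sigma$ be the diagonal matrix of the $s$ largest singular values of $Y$. Let $U$ and $S$ hold the corresponding left and right singular vectors, so that $U^\dag Y=\Sigma S^\dag$. We can arrange that $U$ and $S$ are Haar isometries and that $U,S,\Sigma$ are independent. Write $M_U=\cR(W_\perp U)/\sqrt s=J|M_U|$, with $J$ an isometry. Put
\[N=(I-\Pi_S)J|M_S|-M_U=(I-\Pi_S)J\big(|M_S|-|M_U|\big)-\Pi_SM_U.\]

We claim that some choice of $(W\ W_\perp)$ gives $\Ex\|N\|_F^2=O(\zeta)$. Choose it from Haar measure, so that $(WS\ \ W_\perp U)$ is a Haar isometry. For a Haar isometry $K:\C^s\to\C^D$,
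\[\Ex(KK^\dag/s)^{\otimes2}=\frac{(Ds-1)I+(D-s)\,\mathrm{SWAP}}{sD(D^2-1)}.\]
The two coefficients are at most $1/D^2$ and $1/(sD^2)$. So each $M\in\{M_S,M_U\}$ satisfies $\|M\|_F=1$ and $\Ex\tr|M|^4\le\frac1r+\frac1{sd_2}$. Hence
\[\Ex\big\||M|-r^{-1/2}I\big\|_F^2\le r\,\Ex\big\||M|^2-I/r\big\|_F^2\le\zeta.\]
Also $\Ex[M_UM_U^\dag\mid WS]\preceq\frac{r}{(D-s)s}I$, so $\Ex\|\Pi_SM_U\|_F^2\le\frac{r^2}{(D-s)s}\le2\zeta$. The claim follows. Fix such a unitary, and note that it does not depend on $\Gamma$.

For $X=Y\Gamma$, testing the $S$-component against $J$ gives
\[\tfrac12\|\sL X\|\ge\re\tr\big(J^\dag(I-\Pi_S)M_X|M_S|\big)=\re\langle M_U+N,M_X\rangle\ge\frac{\tr(\Sigma S^\dag\Gamma S)}{s}-\|N\|_F\|Y\|\|\Gamma\|.\]
The first term has expectation $(\Ex\tr\Sigma/s)(\tr\Gamma/d)$, and $\Ex\tr\Sigma/s\ge(1-o(1))(\sqrt k+\sqrt d)$ by Fact~\ref{fact:rmt}. By Cauchy--Schwarz, the second has expectation $o(\sqrt k+\sqrt d)\|\Gamma\|$.
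\end{proof}

\subsection{Diamond norm instance: case (N2)}

\begin{theorem}\label{thm:N2}
In case (N2), the diamond norm has a witness of strength $\sqrt d$.
\end{theorem}
\begin{proof}
Eventually $kd_2\le r$, so $\rE$ contains a copy of $\C^{d_2}\otimes\C^k$. Let $W_\perp|i\rangle=d_2^{-1/2}\sum_b|b\rangle_\rB|b,i\rangle_\rE$. For a traceless unitary $x$ on $\rB$, we have $W_\perp^\dag xW_\perp=0$. Hence $xW_\perp=WJ$ for an isometry $J:\C^k\to\C^d$. Let $P$ project onto $\ker(W_\perp^\dag xW)$, which has dimension at least $d-k$.

Define the $k\times d$ matrix $\sM(\Phi)$ by
\[v^\dag\sM(\Phi)u=\tr\big[x\,\Phi\big(Pu\,(Jv)^\dag\big)\big].\]
Its operator norm is at most $\|\Phi\|_\diamond$. For $\Phi=L_W(X)$, the right side equals
\[(WJv)^\dag xW_\perp XPu+(XJv)^\dag W_\perp^\dag xWPu=v^\dag XPu.\]
So $\sL X=XP$. If $y$ is the first row of $Y$, then
\[\Ex\|Y\Gamma P\|\ge\Ex\frac{\re(y\Gamma Py^\dag)}{\|y\|}=\Ex\|y\|\cdot\frac{\tr(\Gamma P)}{d}\ge\Ex\|y\|\Big(\frac{\tr\Gamma}{d}-\frac kd\|\Gamma\|\Big).\]
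Finally, $\Ex\|y\|\sim\sqrt d$ and $k=o(d)$.
\end{proof}

\subsection{Choi trace norm instance: case (N3)}

\begin{theorem}\label{thm:N3}
For $k\ge1$, the Choi trace norm has a witness of strength $2\sqrt{k\chi/d}$.
\end{theorem}
\begin{proof}
Let $m=\min\{r,k(d_2-1)\}$. We choose $W$ so that $\sigma_\rE=\tr_\rB W_\perp W_\perp^\dag$ is $k/m$ times the projector onto an $m$-dimensional subspace $\rE_0$. If $k\le d$, then $k/r\le d_2/2$, and Lemma~\ref{lem:balanced} with $j=k$ supplies the range of $W_\perp$. If $k>d$, then $d/r\le d_2/2$ and eventually $r\le d(d_2-1)$. In that case $m=r$, and the same lemma with $j=d$ supplies the range of $W$.

Put $\zeta=m\min\{k,m\}/(kd)$. We have $\zeta\le2/d_2$ if $k\le d$, and $\zeta\le2r/(dd_2)$ otherwise. So $\zeta\to0$. The other marginal $\sigma_\rB=\tr_\rE W_\perp W_\perp^\dag$ has trace $k$ and norm at most $\min\{k,m\}$.

Take $\rE_0$ to be spanned by basis vectors, and let $\cR_0$ keep the corresponding $m$ columns of $\cR$. Then $\cR_0(W)^\dag\cR_0(W)=(d_2-k/m)I$. Let $\Pi$ project onto the column space of $\cR_0(W)$, and set $\sM(\Phi)=\frac2d(I-\Pi)C_\Phi\Pi$ with the trace norm. This is a contraction by \eqref{eq:offdiag}. The map $\sL X=\frac2d(I-\Pi)\cR_0(W_\perp X)\cR_0(W)^\dag$ is complex-linear, and
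\begin{equation}\label{eq:choiL}
\|\sL X\|\ge\frac2d\sqrt{d_2-\frac km}\,\Big(\|\cR_0(W_\perp X)\|_1-\|\Pi\cR_0(W_\perp X)\|_1\Big).
\end{equation}

For $M=\cR_0(W_\perp Y)$, Wick's formula gives
\[\Ex\tr|M|^2=kd,\qquad\Ex\tr|M|^4=d^2\tr\sigma_\rE^2+d\tr\sigma_\rB^2\le(1+\zeta)\frac{k^2d^2}{m}.\]
By H\"older's inequality, $\Ex\|M\|_1\ge\sqrt{mkd/(1+\zeta)}$. The function $\Gamma\mapsto\Ex\|\cR_0(W_\perp Y\Gamma)\|_1$ is convex and invariant under unitary conjugation. It is therefore at least $(\tr\Gamma/d)\,\Ex\|M\|_1$.

For the second term in \eqref{eq:choiL},
\[\Ex\|\Pi\cR_0(W_\perp Y\Gamma)\|_F^2=\tr\big[\Pi\,(\sigma_\rB\otimes(\Gamma^2)^{\mathrm T})\big]\le\zeta kd\,\|\Gamma\|^2.\]
This matrix has rank at most $m$, so its expected trace norm is at most $\sqrt{\zeta mkd}\,\|\Gamma\|$. Altogether,
\[\Ex\|\sL(Y\Gamma)\|\ge2\sqrt{\frac{k(md_2-k)}{d}}\Big(\frac{\tr\Gamma}{d\sqrt{1+\zeta}}-\sqrt\zeta\,\|\Gamma\|\Big).\]
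To finish, note that $md_2-k=\min\{d,k(d_2^2-d_2-1)\}\sim\chi$.
\end{proof}

\section{Query lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $\eta\in(0,1)$. In each case of Table~\ref{tab}, every tester with at most $(1-\eta)n_*$ queries has worst-case success probability $o(1)$. In case (B1), the estimate is required to have Kraus rank at most $r$. In the other cases it may be any channel.
\end{theorem}
\begin{proof}
For (N1)--(N3), apply Theorem~\ref{thm:classical} with the witnesses of Theorems~\ref{thm:N1}, \ref{thm:N2} and~\ref{thm:N3}. In each case, $d\mu^2/\eps^2$ is the value $n_*$ in the table.

For (B1) and (B2), write $n_*=c_*d^2/\eps$. Choose constants $\eta'>0$ and $\sigma>\frac12$ such that $c:=(1-\eta)c_*+\eta'<c_*/(2\sigma)$. This is the hypothesis of Theorem~\ref{thm:band}(a) for (B1), and of Theorem~\ref{thm:band}(b) for (B2). By Lemma~\ref{lem:reduce} and Theorem~\ref{thm:cover}, the success probability is at most
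\[o(1)+\sup_\cF\Lambda_c(K_\cF)\le o(1)+e^{O(r^2)-\Omega(d^2)}.\]
This tends to zero because $r=d/d_2=o(d)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give Theorems~\ref{thm:main} and~\ref{thm:near} after substituting $k=(\tau-1)d_1$.

\section{Deferred lemmas}\label{sec:def}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:anderson}
Let $\sL$ be a complex-linear map from $\C^N$ to a complex normed space, with operator norm $\sigma$. Let $\mu=\int\|\sL z\|\,\dd\gamma$. For every vector $\Delta$, every $u<\mu$, and every entire $F$ with $\int|F|^2\dd\gamma=1$,
\[\int_{\|\sL z-\Delta\|\le u}|F|^2\,\dd\gamma\le\frac{\sigma^2}{4(\mu-u)^2}.\]
\end{lemma}
\begin{proof}
Put $\varphi(z)=\|\sL z-\Delta\|$ and work in $L^2(\gamma)$. First let $G$ be an entire function of unit norm and at most exponential growth. For $a>0$, apply Fact~\ref{fact:BC} on $\C^{N+1}$ to $\|\sL z-w\Delta/a\|$ and $|G(z)e^{aw-a^2/2}|^2$. The exponential factor shifts the Gaussian variable $w$ by $a$. Letting $a\to\infty$ therefore gives
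\begin{equation}\label{eq:mean}
\langle G,\varphi G\rangle\ge\mu.
\end{equation}
Let $P$ be the orthogonal projection onto the entire functions. Expanding in complex Hermite polynomials gives $\|(I-P)f\|^2\le\sum_j\|\partial f/\partial\bar z_j\|^2$. Since $\varphi$ is real and $\sigma$-Lipschitz,
\begin{equation}\label{eq:hankel}
\|(I-P)\varphi G\|\le\sigma/2.
\end{equation}

Let $A$ be a bounded measurable subset of $\{\varphi\le u\}$, and let $\theta=\|1_AP\|$. Assume $\theta>0$. The kernel of $P$ is $e^{z\cdot\bar w}$, so $1_AP$ is Hilbert--Schmidt. Hence there are unit vectors $G$ and $g$ with $1_AG=\theta g$ and $Pg=\theta G$. The function $G$ is entire, and it has at most exponential growth because $g$ has bounded support. By \eqref{eq:mean} and \eqref{eq:hankel},
\[\theta u\ge\theta\langle g,\varphi g\rangle=\langle g,\varphi G\rangle=\theta\langle G,\varphi G\rangle+\langle g,(I-P)\varphi G\rangle\ge\theta\mu-\sigma/2.\]
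Thus $\int_A|F|^2\dd\gamma\le\theta^2\le\sigma^2/(4(\mu-u)^2)$. Let $A$ increase to $\{\varphi\le u\}$.
\end{proof}

\begin{lemma}\label{lem:concave}
Let $\mathcal S\subset\mathbb R^N$ be a convex body. For $\bA\succ0$, let $\Theta(\bA)=\sup_\psi\int e^{-\langle x,\bA^{-1}x\rangle/2}|\psi(x)|^2\dd x$, over unit vectors $\psi\in L^2$ with spectrum in $\mathcal S$. Then $\log\Theta$ is concave in $\bA$.
\end{lemma}
\begin{proof}
By Plancherel, $\Theta(\bA)$ is the top eigenvalue of the positive Hilbert--Schmidt operator on $L^2(\mathcal S)$ with kernel $(2\pi)^{-N/2}(\det\bA)^{1/2}e^{-\langle x-x',\bA(x-x')\rangle/2}$. So $\log\Theta=\lim_m\frac1m\log Z_m$, where $Z_m$ is the trace of its $m$-th power:
\[Z_m(\bA)=\frac{(\det\bA)^{m/2}}{(2\pi)^{Nm/2}}\int_{\mathcal S^m}e^{-\frac12\sum_i\langle\xi_i,\bA\xi_i\rangle}\,\dd x_1\cdots\dd x_m,\qquad\xi_i=x_{i+1}-x_i,\quad x_{m+1}=x_1.\]
It suffices to show that each $\log Z_m$ is concave. A linear change of variables replaces $\mathcal S$ by another convex body, so it is enough to check the second derivative at $\bA=I$. In a symmetric direction $\bB$, this derivative is
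\[-\frac m2\tr\bB^2+\frac14\operatorname{Var}(q),\qquad q(\xi)=\sum_i\langle\xi_i,\bB\xi_i\rangle,\]
where the variance refers to the normalized integrand.

The vector $\xi=(\xi_i)_i$ lies in the subspace $\sum_i\xi_i=0$. Its density there is proportional to $e^{-|\xi|^2/2}v(\xi)$, where $v(\xi)$ is the volume of the set of points $x_1$ for which all $x_i$ lie in $\mathcal S$. By Pr\'ekopa's theorem, $v$ is log-concave. By cyclic symmetry, $\Ex\xi_i=0$, so $\nabla q=(2\bB\xi_i)_i$ has mean zero. Apply Fact~\ref{fact:CFM}, first to $q$ and then to linear functions:
\[\operatorname{Var}(q)\le2\sum_i\Ex|\bB\xi_i|^2\le2m\tr\bB^2.\]
Hence the second derivative is nonpositive.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let the Hermitian $d\times d$ matrix $H$ have density proportional to $\det(I+H^2)^{-\nu}$, where $\nu\ge20d$. Then $\Ex\big[\|H\|^21_{\|H\|>1}\big]\le\pi e^{-\nu/5}$.
\end{lemma}
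\begin{proof}
Take the eigenvalues in random order. Given all the others, an eigenvalue $h$ has density proportional to $p(h)^2(1+h^2)^{-\nu}$, where $p$ is a real polynomial of degree $d-1$. Expanding $p$ in Legendre polynomials gives $p(h)^2\le d^2(4|h|)^{2d-2}\int_{-1/2}^{1/2}p^2$ for $|h|\ge1$. Therefore
\[\Ex[h^21_{|h|>1}]\le d^2\,16^d\,(5/4)^\nu\int_{|h|>1}(1+h^2)^{d-\nu}\,\dd h\le\pi d^2\,32^d\,(5/8)^\nu.\]
Sum over the $d$ eigenvalues and use $d^332^d\le e^{5d}\le e^{\nu/4}$.
\end{proof}

\begin{lemma}\label{lem:balanced}
Let $j,m$ be positive integers with $\max\{j/m,m/j\}\le d_2-1$. There is a rank-$j$ projector $P$ on $\rB\otimes\C^m$ with $\tr_\rB P=\frac jmI$.
\end{lemma}
\begin{proof}
Let $t_{ae}$ be the length of $[\frac{a-1}j,\frac aj]\cap[\frac{e-1}m,\frac em]$, for $1\le a\le j$ and $1\le e\le m$. The pairs with $t_{ae}>0$ form a bipartite graph of maximum degree at most $d_2$. By K\H{o}nig's theorem, it has a proper edge coloring $c$ with $d_2$ colors. The vectors $w_a=\sum_e\sqrt{jt_{ae}}\,|c(a,e)\rangle|e\rangle$ are then orthonormal, and $\tr_\rB w_aw_a^\dag=\sum_ejt_{ae}|e\rangle\langle e|$. Take $P=\sum_aw_aw_a^\dag$.
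\end{proof}

\begin{lemma}\label{lem:net}
For fixed $\kappa>0$, the set of $r\times r$ matrices $\{\omega\succeq0:\tr\omega\le r\}$ contains an operator norm $\kappa$-net of size $e^{O(r^2)}$.
\end{lemma}
\begin{proof}
Among Hermitian matrices, let $B_\infty=\{\|h\|\le1\}\subseteq B_1=\{\|h\|_1\le r\}$. The mean $a$ of the operator norm on the Frobenius unit sphere is $O(r^{-1/2})$. The volume radius of $B_1$ is at most $ra$ by Urysohn's inequality. That of $B_\infty$ is at least $1/a$ by Jensen's inequality. A maximal $\kappa$-separated subset therefore has at most $\operatorname{vol}((1+\kappa)B_1)/\operatorname{vol}(\frac\kappa2B_\infty)=e^{O(r^2)}$ points.
\end{proof}

\subsection{Auxiliary facts}

\begin{fact}[\cite{BC}]\label{fact:BC}
Let $f,g$ be nonnegative plurisubharmonic functions on $\C^N$ of at most exponential growth. If $f(e^{\ii\theta}z)=f(z)$ for all $\theta$ and $z$, then $\int fg\,\dd\gamma\ge\int f\,\dd\gamma\int g\,\dd\gamma$.
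\end{fact}

Seminorms and squared moduli of entire functions are plurisubharmonic.

\begin{fact}[\cite{BL,CFM}]\label{fact:CFM}
Consider a probability density $e^{-|x|^2/2}v(x)$ on a Euclidean space, with $v$ log-concave. Every polynomial $q$ satisfies $\operatorname{Var}(q)\le\Ex|\nabla q|^2$. If $\Ex\nabla q=0$, then $\operatorname{Var}(q)\le\frac12\Ex|\nabla q|^2$.
\end{fact}

\begin{fact}[see~\cite{AS}]\label{fact:rmt}
Let $G$ be an $a\times b$ matrix with law $\gamma$, where $a\ge b$. Then $\Ex\|G\|^2=O(a)$. As $a\to\infty$, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] All singular values of $G$ lie within $\sqrt b+o(\sqrt a)$ of $\sqrt a$.
\item[(ii)] If $s-1=o(b)$, the $s$-th largest singular value is at least $(1-o(1))(\sqrt a+\sqrt b)$.
\end{enumerate}
\end{fact}

For (ii), pass to a subsequence on which $b/a$ converges. Use (i) if the limit is zero, and the Marchenko--Pastur law otherwise.

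\section{Isometry channel tomography}\label{sec:iso}

\subsection{From windows to testers: proof of Lemma~\ref{lem:window}}

This is the covariant scheme of~\cite{CDS,YMM}. Expand $f_j(Z)=\sum_{\lambda\vdash j}c_\lambda\tr q_\lambda(Z)$ in Schur polynomials, and let $D_\lambda=\dim\mathcal Q_\lambda^D$. Using $j$ parallel queries and a reference system, the vector $v_j=\bigoplus_\lambda\bar c_\lambda D_\lambda^{-1/2}\kett{I_{\mathcal Q^d_\lambda}}$ is mapped to $\bigoplus_\lambda\bar c_\lambda D_\lambda^{-1/2}\kett{q_\lambda(W)}$. By Schur orthogonality, the vectors $\bigoplus_\lambda D_\lambda^{1/2}\kett{q_\lambda(\widehat V)}$ form a POVM relative to Haar measure on $\widehat V$. The squared amplitude of outcome $\widehat V$ is $|f_j(W^\dag\widehat V)|^2$. In particular, $\|v_j\|^2=\int|f_j|^2$. The tester picks $j$ with probability $\|v_j\|^2$, prepares $v_j/\|v_j\|$, queries and measures.\qed

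\medskip
We construct windows as follows. Let $f=\sum_jf_j$ be the homogeneous expansion of a conjugation-invariant holomorphic function. If $V$ has density $|f(Z)|^2$ and $\theta$ is uniform and independent, then $e^{\ii\theta}V$ has density $\sum_j|f_j(Z)|^2$. The conclusions of Lemmas~\ref{lem:gausswindow} and~\ref{lem:slater} are insensitive to a global phase, so we may prove them under $|f|^2$.

\subsection{Non-boundary windows: proof of Lemma~\ref{lem:gausswindow}}

\paragraph{Cayley coordinates.}
For a Hermitian $H$ and $\Xi\in\C^{k\times d}$, put
\[S=\Xi^\dag\Xi+\ii H,\qquad C=(I+S)^{-1},\qquad V=\binom ZB=\binom{I-S}{2\Xi}C.\]
This is a bijection onto the isometries with $\det(I+Z)\ne0$. In these coordinates, Haar measure is proportional to $|\det C|^{2D}\,\dd H\,\dd\Xi$.

To see this, recall that Haar measure is the volume defined by the forms $V^\dag\dd V$ and $V_\perp^\dag\dd V$. Differentiation gives $V^\dag\dd V=2C^\dag\vartheta C$, where $\vartheta=\Xi^\dag\dd\Xi-\dd\Xi^\dag\,\Xi-\ii\,\dd H$. On $\vartheta=0$, it gives $\dd V=2J\,\dd\Xi\,C$, where $J=\binom0I-2\binom I\Xi C\Xi^\dag$. This $J$ is an isometry because $C+C^\dag=2C^\dag(I+\Xi^\dag\Xi)C$. Up to constants, the two blocks contribute $|\det C|^{2d}$ and $|\det C|^{2k}$.

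\paragraph{The density.}
Choose integers $\nu$ with $\nu/D\to\infty$, so slowly that $s:=\nu d/(2n)=o(\eps)$. Define
\[f(Z)\ \propto\ \frac{\det(I+Z)^{\nu-D}}{\det\big((1+s)I-(1-s)Z\big)^{\nu}}\ \propto\ \frac{\det(I+S)^D}{\det(sI+S)^\nu},\]
normalized so that $\int|f|^2=1$. It is holomorphic in a neighborhood of $\{\|Z\|\le1\}$. Under $|f|^2$, the pair $(H,\Xi)$ has density proportional to $|\det(sI+S)|^{-2\nu}$.

Substitute $H=A^{1/2}H_0A^{1/2}$, where $A=sI+\Xi^\dag\Xi$. The Jacobian is $(\det A)^d$. So $H_0$ and $\Xi$ are independent, with densities proportional to $\det(I+H_0^2)^{-\nu}$ and $(\det A)^{d-2\nu}$. By the Wishart integral, we can realize $\Xi=\sqrt s\,Y(G^\dag G)^{-1/2}$, where $G$ is an independent $(2\nu-D)\times d$ matrix with law $\gamma$.

By Fact~\ref{fact:rmt} and Lemma~\ref{lem:cauchy}, with probability $1-o(1)$ we have $\|G^\dag G/(2\nu)-I\|=o(1)$, $\|\Xi\|^2=o(s)$ and $\|H_0\|\le1$. Then $\|S\|=O(s)$, and
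\[X=2\Xi(I-S)^{-1}=\sqrt{d/n}\;Y(I+o(1)),\qquad V=\binom IXZ=\binom IX+O(s),\]
with errors in operator norm. The stated norm bounds follow from Fact~\ref{fact:rmt} and the law of large numbers for $\|Y\|_F^2$. The law of $X$ is right-invariant because $(Z,B)\mapsto(U^\dag ZU,BU)$ preserves every window.

\paragraph{The degree.}
Differentiating $\log f(wZ)$ at $w=1$ gives
\[\frac{\sum_jjf_j}{f}=\frac{\nu-D}{2}\tr(I-S)+\frac{\nu(1-s)}2\tr\big[(I-S)(sI+S)^{-1}\big].\]
Let $u=\frac sd\tr(sI+S)^{-1}$. Since $S+S^\dag\succeq0$, we have $|u|\le1$. Dividing by $n=\nu d/(2s)$ gives
\begin{equation}\label{eq:euler}
\frac{\sum_jjf_j}{nf}=u+O(s)\Big(1+\frac{|\tr S|}{d}\Big).
\end{equation}
By scaling, $\int|\det(sI+S)|^{-2\nu}\dd H\,\dd\Xi$ is proportional to $s^{d(D-2\nu)}$. Its logarithmic derivative in $s$ yields $\Ex\re u=1-D/(2\nu)$. Hence $\Ex|u-1|^2\le D/\nu\to0$.

Next, $|\tr S|\le(1+\|H_0\|)\tr A$. Each diagonal entry of $\Xi^\dag\Xi/s$ is a ratio of independent Gamma variables of shapes $k$ and $2\nu-D-d+1$, so its second moment is bounded. With Lemma~\ref{lem:cauchy} and independence, this gives $\Ex|\tr S/d|^2=O(s^2)$.

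The $f_j$ are orthogonal under Haar measure, so \eqref{eq:euler} implies $\sum_j(j/n-1)^2\int|f_j|^2\to0$. We can therefore discard the terms with $j>(1+o(1))n$ and renormalize. This changes the distribution by $o(1)$ in total variation.\qed

\subsection{Boundary windows: proof of Lemma~\ref{lem:slater}}

We use Meyer-type wave packets. Fix a small $\kappa>0$ and a smooth real function $w$, supported in $(0,1+\kappa)$, with $\sum_{i\in\mathbb Z}w(x+i)^2=1$. Let $N=\lceil\kappa d/\alpha\rceil$ and $M=\lceil(1+\kappa)N\rceil$. For integers $a\ge0$ and $|j|<N/2$, define
\[\phi_{a,j}(z)=\frac{z^{aM}}{\sqrt N}\sum_\ell w(\ell/N)\,e^{-2\pi\ii\ell j/N}z^\ell.\]
This polynomial has degree less than $(a+1)M$. The family is orthonormal on the unit circle. Indeed, different values of $a$ use disjoint frequencies, and for equal $a$ the identity for $w$ reduces the inner product to a sum over $\mathbb Z_N$.

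Poisson summation gives $|\phi_{a,j}(e^{\ii\theta})|\le C_\kappa\sqrt N(1+Nt)^{-2}$, where $t$ is the circular distance from $\theta$ to $2\pi j/N$. So the mass of $|\phi_{a,j}|^2$ at distance more than $\kappa\alpha$ from $2\pi j/N$ is $O_\kappa(d^{-3})$.

Associate with $\phi_{a,j}$ the point
\[(x,y)=\Big(\frac{2\pi j}{N\alpha},\ \frac{aN\alpha}{2\pi d}\Big).\]
These points lie on a grid with cell area $1/d$, horizontal spacing $o(1)$ and vertical spacing at most $\kappa$. The region $\{|x|\le1,\ 0\le y\le\rho(x)\}$ has area one, so it contains $(1+O(\kappa))d$ of them. Add or remove $O(\kappa d)$ points with $|x|\le1$ and $y=O(1)$, to obtain exactly $d$ packets $\phi_1,\dots,\phi_d$. By Riemann sums, the averages of $x^2$ and $y$ over these packets are $\int x^2\rho+O(\kappa)$ and $\frac12\int\rho^2+O(\kappa)$.

Let $z_1,\dots,z_d$ be the eigenvalues of $V$, and put
\[f=\frac{\det[\phi_i(z_l)]_{i,l}}{\prod_{i<l}(z_i-z_l)}.\]
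This is a symmetric polynomial of degree at most $\sum_i\deg\phi_i\le(\pi\int\rho^2+O(\kappa))d^2/\alpha$. By Weyl's integration formula, $|f|^2$ is a probability density. Under it, the eigenphases $\theta_l\in(-\pi,\pi]$ form the determinantal process whose kernel is the projection onto the span of the $\phi_i$. Its intensity is $\sum_i|\phi_i|^2$.

The expected number of eigenphases with $|\theta_l|>(1+\kappa)\alpha$ is therefore $O_\kappa(d^{-2})$. For $g(\theta)=\min\{\theta^2/\alpha^2,4\}$, the statistic $\frac1d\sum_lg(\theta_l)$ has mean $\int x^2\rho+O(\kappa)$. Its variance is at most $\|g\|_\infty^2/d$, as for any determinantal process with a projection kernel of rank $d$. Since $|e^{\ii\theta}-1|\le|\theta|$, both norm bounds hold with probability $1-o(1)$ once $\kappa$ is small enough in terms of $\eta$ and $\rho$.\qed

\end{document}
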